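\documentclass[10pt,twocolumn]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cw}{\mathbf{cw}}

\title{A Short Proof of the Asymptotic Competitive Ratio of Modified-$RS$ on Complete $k$-level Task Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Suppose that $p$ processors must carry out $t$ idempotent tasks of equal length over an unreliable network. At any moment the network divides the processors into groups. The members of a group pool what they know, but they learn nothing from other groups until the network changes. A task may therefore be performed many times, and the cost of a computation is its \emph{work}, the total number of task executions.

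An adversary decides how groups split and merge, and how many tasks each group has time for. A scheduling algorithm decides which tasks those are. We consider tasks arranged in $k$ levels, where a group may start a level only when it knows that the whole previous level is done.

Processors that never communicate spend $pt$ work under any algorithm. One therefore compares an on-line algorithm with an optimal schedule that knows the adversary's moves in advance. Kari, Russell, and Shashidhar~\cite{KRS} made this comparison for the algorithm Modified-$RS$, which always picks a random available task. We give a short, complete proof of their competitive ratio, for fixed level proportions and $t\to\infty$. One argument covers every $k$. Their two-level bound is proved as stated. Their $k$-level formula needs a correction to its indices, without which it is false.

\section{Our Results}\label{sec:results}

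Georgiou, Russell, and Shvartsman~\cite{GRS} introduced the \emph{computation width} $\cw$ of a pattern of splits and merges. For independent tasks they proved that Random Select ($RS$) has competitive ratio $1+\cw/e$ and that this is tight. Kari et al.~\cite{KRS} stated the extension to levels. They sketch the case $k=2$, and defer its details and the general case to a longer version. (All comparisons here are with the arXiv text~\cite{KRS}. We have not been able to consult the later article~\cite{KRS15}.)

Let $\alpha_i>0$ be the fraction of tasks at level $i$. For $c>0$, define $a_i=a_i(c)$ and $\beta(c)$ by
\begin{equation}\label{eq:def}
\begin{gathered}
a_0=0,\qquad a_i=a_{i-1}+\frac{\alpha_i}{\alpha_1}\,c^{a_{i-1}},\\
\beta(c)=1-\alpha_1+\alpha_1e^{-a_k}.
\end{gathered}
\end{equation}
Thus $a_1=1$ and $a_2=1+c\,\alpha_2/\alpha_1$. We prove that Modified-$RS$ is $(1+\cw\,\beta(c))$-competitive with $c=1/(1/e+o(1))$. Here $k$ and the $\alpha_i$ are fixed, $t\to\infty$, and the $o(1)$ depends neither on $p$ nor on the pattern. For $k=2$ this is Theorem~2 of~\cite{KRS}. For $k=1$ we recover the upper bound of~\cite{GRS} for every $t$. Separately, we show that the coefficient $\beta(e)$ of $\cw$ is best possible as $t$ and $\cw$ grow.

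Theorem~3 of~\cite{KRS} is printed with the recursion $a_1=1$, $a_{i+1}=a_i+(\alpha_i/\alpha_1)c^{a_i}$ and with an exponent equal to $a_{k+1}$. This counts the first level twice and makes the exponent at least $1+c$. The printed bound consequently disagrees with that paper's own bounds for $k=1,2$, and Theorem~\ref{thm:lower} below refutes it for every $k$. Formula~\eqref{eq:def} removes the double count. That theorem also prints the constant as $c=1/(1/e+1)$. For this smaller constant we prove the ratio $1+\cw\,\beta(c)$ for every $t$.

The sketch in~\cite{KRS}, following~\cite{GRS}, classifies groups as saturated or unsaturated by the total quota that precedes them, and then applies a degree-counting lemma to a weighted bipartite graph. We instead fix an optimal schedule and measure progress against it. This has two benefits. The degree counting is replaced by one observation: the optimal schedule performs some task at most $W_\OPT/t$ times. Also, all the levels are handled by a single product estimate, inequality~\eqref{eq:key}, whose exponent is exactly $a_i$. The only outside result in the upper bound is Dilworth's theorem.

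Covering successor graphs by chains, and bounding the survival probability of a task by a product, are ideas of~\cite{GRS}. Deriving a Chernoff bound from estimates for subsets is a standard device, due to Panconesi and Srinivasan~\cite{PS}; we include the calculation. Our lower bound uses the rounds and the concentration step of~\cite{KRS}, with a random pattern as in~\cite{GRS}.

\section{Model and Definitions}

We use the model of~\cite{GRS,KRS}, described one task execution at a time.

\begin{definition}
A \textbf{$k$-level task $t$-DAG} partitions $t$ tasks into nonempty levels $V_1,\dots,V_k$, where each task of $V_{i+1}$ depends on all of $V_i$. We write $n_i=|V_i|=\alpha_it$ and $n=n_1$.
\end{definition}

\begin{definition}
A \textbf{computational $(p,t)$-DAG}, or \textbf{pattern}, is a finite directed acyclic graph $C$ in which each vertex $\nu$ has a nonempty group $g(\nu)\subseteq[p]$ and a quota $h(\nu)\in\{0,\dots,t\}$. The groups of the sources partition $[p]$. Each edge carries a nonempty set of processors. The sets entering $\nu$, if any, partition $g(\nu)$, and the same holds for the sets leaving $\nu$. The quotas along each maximal path total at least $t$.
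\end{definition}

\begin{definition}
Order the vertices of $C$ by reachability, and let $S(\nu)=\{\nu':\nu'\ge\nu\}$. The \textbf{computation width} $\cw=\cw(C)$ is the largest size of an antichain contained in one of the sets $S(\nu)$.
\end{definition}

Replace each vertex $\nu$ by a sequence of $h(\nu)$ \emph{steps}. For steps $u$ and $v$, write $u<v$ if $u$ comes earlier in the same vertex, or if the vertex of $u$ strictly precedes that of $v$.

\begin{definition}
In a \textbf{schedule}, a task is \textbf{known} at step $v$ if it is performed at some step $u<v$. If all tasks are known at $v$, the schedule is \textbf{idle} there. Otherwise it performs one unknown task, from the lowest level that has one. Its \textbf{work} is the number of steps at which it is not idle.
\end{definition}

We let $\OPT$ be a fixed schedule of least work on $C$, and call this work $W_\OPT$. In particular, $\OPT$ respects the dependencies. A deterministic on-line algorithm chooses each task from the identity and history of the current group. It sees neither concurrent groups nor how long its own group will last. A randomized algorithm $A$ is a distribution over deterministic ones, and $W_A$ is its expected work on a pattern fixed in advance. It is \emph{$r$-competitive} if $W_A\le rW_\OPT$ on every pattern, where $r$ may depend on $\cw$.

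Throughout, $k$ and $\alpha_1,\dots,\alpha_k$ are fixed, and $t$ ranges over values for which all $\alpha_it$ are integers.

\section{A Lower Bound and Algorithm Modified-$RS$}

We begin with the lower bound, which identifies the correct coefficient of $\cw$. The proof of the upper bound does not use it.

\begin{theorem}\label{thm:lower}
For every randomized on-line algorithm $A$ for a $k$-level task $t$-DAG on $w$ processors, there is a pattern with $\cw=w$ on which
\[
W_A\ge\bigl(1+w\,(\beta(e)-o(1))\bigr)W_\OPT .
\]
The $o(1)$ is independent of $A$ and tends to $0$ as $\min(t,w)\to\infty$.
\end{theorem}

\begin{proof}
Let $s=\lfloor\min(t,w)^{1/3}\rfloor$. We build a random pattern with $k$ rounds. In round $i$ the processors are isolated. Divide $n_i$ into $s$ integer shares of size at most $\lceil n_i/s\rceil$, and give each share to an independently and uniformly drawn processor. The quota of a processor is the sum of its shares. The round ends with a merge into one group of quota $0$. After round $k$ the processors are isolated once more, each with quota $t$.

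Every such pattern has $\cw=w$. It also has $W_\OPT=t$, since an off-line schedule can perform $V_i$ in round $i$. By averaging, it suffices to bound the expected work of a deterministic $A$ on the random pattern.

Put $x_i=ne^{-a_i(e)}$, so that $x_0=n$ and $x_i=x_{i-1}e^{-n_i/x_{i-1}}=\Theta(t)$. We show by induction that, with probability $1-o(1)$, at least $x_i-o(t)$ tasks of $V_1$ are undone after round $i$. This is clear for $i=0$.

Condition on a history that leaves a set $R\subseteq V_1$ of $X\ge x_{i-1}-o(t)$ tasks undone before round $i$, and let $m=\lceil n_i/s\rceil$. Let $B_q$ be the first $m$ tasks that processor $q$ would perform in this round if it were not interrupted. These sets do not depend on the draws of the round. Let $Y$ count the tasks of $R$ that lie in no $B_q$ with $q$ drawn. If $\pi_\tau$ is the fraction of processors $q$ with $\tau\in B_q$, then $\sum_\tau\pi_\tau\le m$, and convexity gives
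\begin{align*}
\Exp Y&=\sum_{\tau\in R}(1-\pi_\tau)^s\ge X(1-m/X)^s\\
&=Xe^{-n_i/X}-o(t)\ge x_i-o(t).
\end{align*}
Changing one of the $s$ independent draws changes $Y$ by at most $m$. For any such function, the bounded differences inequality~\cite{McD} states that $\Pr[Y\le\Exp Y-\lambda]\le e^{-2\lambda^2/(sm^2)}$ for $\lambda>0$. Taking $\lambda=ms^{2/3}=o(t)$ gives $Y\ge x_i-o(t)$ with probability $1-o(1)$. Except with probability at most $s^2/w=o(1)$, no processor is drawn twice, and then these $Y$ tasks remain undone. This completes the induction.

So, with probability $1-o(1)$, algorithm $A$ spends all $t$ steps of the rounds on $V_1$ and still leaves at least $x_k-o(t)$ of its tasks undone. Each of the $w$ processors must then perform at least $t-n+x_k-o(t)=(\beta(e)-o(1))t$ further tasks.
\end{proof}

As $\alpha_1\to1$ we have $a_k(e)\to1$. Hence, for any constant $c>0$, an upper bound whose exponent is at least $1+c$ fails when $\alpha_1$ is close enough to $1$. This is why the formula printed in~\cite[Theorem~3]{KRS} must be corrected.

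\subsection{Description and Analysis of Modified-$RS$}

At each step where it is not idle, Modified-$RS$ (m-$RS$) finds the lowest level with unknown tasks and picks one of them uniformly, using fresh randomness. Let $L_v$ be the set of tasks of $V_1$ that are unknown to m-$RS$ at step $v$. Two properties of these sets will be used: $L_v\subseteq L_u$ whenever $u<v$, and if $L_u\neq\emptyset$ then the task picked at $u$ is uniform in $L_u$.

\subsubsection{Upper Bound for m-$RS$ on a $k$-level task DAG}

\begin{theorem}\label{thm:two}
On a $2$-level task $t$-DAG with a fixed fraction $\alpha$ of the tasks in the first level, Modified-$RS$ has competitive ratio at most
\[
1+\cw\left(1-\alpha+\frac{\alpha}{e^{\frac{1-\alpha}{\alpha}c+1}}\right)
\]
on every computational $(p,t)$-DAG. Here $c=1/(1/e+o(1))$ as $t\to\infty$, and $c$ depends only on $t$ and $\alpha$.
\end{theorem}

This is the case $k=2$ of the next theorem (or $k=1$, if $\alpha=1$).

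\begin{theorem}\label{thm:main}
Fix $k$, the fractions $\alpha_i$, and $0<c<e$. There is a $t_0$ such that for all $t\ge t_0$, all $p$, and every computational $(p,t)$-DAG,
\[
W_{\text{m-}RS}\le\bigl(1+\cw\,\beta(c)\bigr)W_\OPT .
\]
If $c\le1$ or $k=1$, we may take $t_0=1$. Consequently, the bound holds for all $t$ with some $c=1/(1/e+o(1))$ that depends only on $t$ and the $\alpha_i$.
\end{theorem}

The first lemma reduces the theorem to bounding what m-$RS$ has left when $\OPT$ has finished. The second supplies that bound.

\begin{lemma}\label{lem:charge}
Suppose that at every step where $\OPT$ is idle, the expected number of tasks unknown to an algorithm $A$ is at most $bt$. Then $W_A\le(1+\cw\,b)W_\OPT$.
\end{lemma}

\begin{proof}
The steps where $\OPT$ is not idle cost $A$ at most $W_\OPT$.

Some task is performed by $\OPT$ at most $W_\OPT/t$ times, and every idle step of $\OPT$ comes after one of these executions. Dilworth's theorem~\cite{Dil} says that a finite poset whose antichains have size at most $w$ is a union of at most $w$ chains. So each set $S(\nu)$, and hence the set of its steps, is a union of at most $\cw$ chains. The idle steps of $\OPT$ therefore form a union of at most $\cw\,W_\OPT/t$ chains. Along any one of these, $A$ performs distinct tasks, all unknown to it at the first step of the chain. Each chain thus costs at most $bt$ in expectation.
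\end{proof}

\begin{lemma}\label{lem:left}
Fix $1\le c<e$. At every step $v$ where $\OPT$ is idle,
\[
\Exp|L_v|\le n\,(e^{-a_k(c)}+\varepsilon),
\]
where $\varepsilon$ depends only on $t$, $c$ and the $\alpha_i$, and $\varepsilon\to0$ as $t\to\infty$. If $c=1$, we may take $\varepsilon=0$.
\end{lemma}

\begin{proof}
The \emph{rank} of a step is the largest $i\in\{0,\dots,k\}$ such that $\OPT$ knows all of $V_1\cup\dots\cup V_i$ there. For each step $v$ of rank $i$ and each task in this union, fix a step $u<v$ at which $\OPT$ performs that task. Call these steps the \emph{witnesses} of $v$. A step at which $\OPT$ performs a task of $V_j$ has rank $j-1$. So $v$ has exactly $n_j$ witnesses of rank $j-1$, for $j=1,\dots,i$. Ranks and witnesses are not random.

Call a step $v$ of rank $i$ \emph{bad} if $|L_v|>nc^{-a_i}$. A step of rank $0$ is never bad. Let $G_v$ be the event that no witness of $v$ is bad. We claim that for every step $v$ of rank $i$ and every $T\subseteq V_1$,
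\begin{equation}\label{eq:key}
\Pr[\,T\subseteq L_v\text{ and }G_v\,]\le e^{-a_i|T|}.
\end{equation}

We may assume $T\ne\emptyset$. The event in~\eqref{eq:key} implies, for each witness $u$ of $v$, the event $E_u$ that $u$ is not bad, $T\subseteq L_u$, and the task picked at $u$ is outside $T$. Reveal the choices of m-$RS$ in a linear order that extends $<$. The choices before $u$ determine $L_u$, and $E_u$ is decided once the choice at $u$ is revealed. Suppose $u$ has rank $j-1$. Given the earlier choices, the probability of $E_u$ is either $0$ or
\[
1-\frac{|T|}{|L_u|}\le\exp\left(-\frac{|T|\,c^{a_{j-1}}}{n}\right).
\]
Multiplying over the witnesses proves~\eqref{eq:key}, because $\sum_{j\le i}(n_j/n)\,c^{a_{j-1}}=a_i$.

Next, a step with no bad witness is unlikely to be bad itself. Let $u$ have rank $i\ge1$, and put $\mu=ne^{-a_i}$ and $z=e/c>1$. Expanding $z^{|L_u|}=\sum_{T\subseteq L_u}(z-1)^{|T|}$ and applying~\eqref{eq:key} gives
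\[
\Exp\bigl[z^{|L_u|}\mathbf 1_{G_u}\bigr]\le\bigl(1+(z-1)e^{-a_i}\bigr)^n\le e^{(z-1)\mu}.
\]
If $u$ is bad, then $|L_u|>z^{a_i}\mu\ge z\mu$, since $a_i\ge1$. Let $\gamma=z\ln z-z+1>0$. By Markov's inequality,
\begin{equation}\label{eq:bad}
\Pr[\,u\text{ is bad and }G_u\,]\le e^{-\gamma\mu}\le\delta,
\end{equation}
where $\delta=\exp(-\gamma ne^{-a_k})=e^{-\Omega(t)}$.

Finally, let $\OPT$ be idle at $v$, so that $v$ has rank $k$. Let $U$ consist of the witnesses of $v$, their witnesses, and so on. Ranks decrease at each stage, so $|U|\le t+\dots+t^k\le kt^k$. If $G_v$ fails, then $U$ contains a bad step, and a bad $u\in U$ of least rank satisfies $G_u$. By~\eqref{eq:bad}, $G_v$ fails with probability at most $\varepsilon=kt^k\delta$, which tends to $0$. If $c=1$, no step is bad and $G_v$ never fails. Now~\eqref{eq:key} with $T=\{\tau\}$ gives $\Pr[\tau\in L_v]\le e^{-a_k}+\varepsilon$, and we sum over $\tau\in V_1$.
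\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At most $t-n+|L_v|$ tasks are unknown to m-$RS$ at step $v$. For each fixed $c'\in[1,e)$, the two lemmas therefore give the competitive ratio
\[
1+\cw\,\bigl(\beta(c')+o(1)\bigr),
\]
with no error term if $c'=1$.

If $c\le1$ or $k=1$, then $\beta(1)\le\beta(c)$, and we take $c'=1$. Otherwise take any $c'\in(c,e)$. For $k\ge2$, induction in~\eqref{eq:def} shows that $a_k$ is strictly increasing on $[1,e]$. Hence $\beta(c')+o(1)\le\beta(c)$ for all large $t$. The last assertion follows by starting from $c=1$ and letting $c$ approach $e$ slowly enough as $t$ grows.
\end{proof}

Ranks cannot be replaced by a count of preceding work. The sketch in~\cite{KRS} asserts that at most $\beta(c)t$ tasks remain in expectation once the preceding quotas total $t$. But take $k=2$, and let $t$ isolated processors make one step each and then merge. All of them work on $V_1$, so the expected number of remaining tasks is
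\[
t-n+n(1-1/n)^t=(\beta(1)-o(1))\,t.
\]
For fixed $c>1$ and large $t$, this exceeds $\beta(c)t$. The example does not affect our proof, because $\OPT$ has not finished at this merge either.

\section{Conclusions}

For complete $k$-level task graphs with fixed level proportions, Modified-$RS$ has competitive ratio at most $1+\cw(\beta(e)+o(1))$ as $t\to\infty$, uniformly over all patterns. No on-line algorithm has a smaller coefficient of $\cw$ in the limit of large $t$ and large width. Both parts of the upper bound come from a fixed optimal schedule. Its least repeated task limits the number of chains on which extra work can occur. Its executions of level $i$ contribute the $i$th term of the exponent $a_k$.

\end{document}
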